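\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textit{What does Information Add to a Prior?} Guessing Advantage vs. Rényi Entropy for Nonuniform Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal lower bound on the $\rho$th guessing moment in terms of the Rényi-Arimoto conditional $\alpha$-entropy for a secret with any given prior on a finite set, for all $\rho>0$ and all real $\alpha\neq0$. This answers two questions of Béguinot and Rioul, whose bound is the case of a uniform prior and $\alpha>0$. The gain over their bound can grow polynomially with the alphabet size. For Sibson's $\alpha$-information, we express the optimal bound as a convex program of quadratic size. For both measures and a fixed prior, the largest guessing advantage vanishes linearly with the leakage if the prior probabilities are pairwise distinct, and as its square root otherwise. We find the exact constant in each case. Finally, at a given Sibson information, the uniform prior allows the largest advantage.
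\end{abstract}

\section{Introduction}

The \emph{guessing entropy} $G(X|Y)$~\cite{massey} and the \emph{guessing moments} $G_\rho(X|Y)$~\cite{arikan} measure the work of an adversary who observes a leakage $Y$ and then tries the values of a secret $X\in\{1,\ldots,M\}$ one at a time. Side-channel evaluations often take $X$ to be uniform. Yet passwords are not uniform, and neither are the secret coefficients of many lattice-based schemes. For such secrets, what the adversary owes to the side channel is the \emph{guessing advantage over the prior},
\begin{equation}
\Adv_\rho(X;Y)\triangleq G_\rho(X)-G_\rho(X|Y),
\end{equation}
called guessing leakage in~\cite{osia} when $\rho=1$. The leakage itself is measured by mutual information, or by the $\alpha$-informations of Arimoto~\cite{arimoto} and Sibson~\cite{sibson,verdu}, which generally differ for a nonuniform prior. The evaluator needs to know how large the advantage can be for a given amount of leakage.

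Lower bounds on guessing moments in terms of entropies go back to Massey~\cite{massey} and Arikan~\cite{arikan}, with refinements by Sason and Verdú~\cite{sasonverdu} and Rioul~\cite{rioul}. The closest work to ours is that of Béguinot and Rioul~\cite[Thm.~3]{BR}, who found the best lower bound on $G_\rho(X|Y)$ that depends only on $M$ and $H_\alpha(X|Y)$, for $\alpha>0$. Other rank statistics were later bounded by mutual information in~\cite{rank}. The conclusion of~\cite{BR} asks for sharper bounds when a nonuniform prior is known, and for an extension to $\alpha<0$. For the probability of error, optimal prior-dependent bounds are due to Erokhin~\cite{erokhin}, Ho and Verdú~\cite{hoverdu} and, for lists of a fixed size, Sakai~\cite{sakai}. We know of no counterpart for guessing moments, which involve all list sizes at once.

Ignoring the prior can be costly. For the Zipf prior $p_i\propto1/i$ and no leakage at all, the guessing entropy is about $M/\log M$. The bound of~\cite{BR} for $\alpha=\rho=1$ guarantees only $O(\sqrt M\log M)$ (Example~\ref{ex:zipf}).

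In this paper we answer both questions, for finite $M$, all $\rho>0$ and all real $\alpha\ne0$. Theorems~\ref{th:shannon} and~\ref{th:main} give the optimal curve of $G_\rho(X|Y)$ vs. $H_\alpha(X|Y)$ for each prior. It is in closed parametric form for $\alpha=1$, and otherwise requires the roots of monotone scalar equations. Theorem~\ref{th:sibson} gives the optimal bound for Sibson's information as a convex program. For a fixed prior and small leakages, the square-root law of~\cite{BR} persists exactly when two prior probabilities are equal; otherwise the law is linear (Corollaries~\ref{cor:A} and~\ref{cor:S}). Lastly, Theorem~\ref{th:worst} shows that the curve of~\cite{BR} bounds $\Adv_\rho$ in terms of Sibson's information under \emph{every} prior.

\section{Notations}

Logarithms are natural. The secret $X$ takes $M\ge2$ values, labeled so that its prior satisfies $p_1\ge\cdots\ge p_M>0$. The leakage $Y$ is an arbitrary random variable. The uniform pmf on $\{1,\ldots,m\}$ is $u_m$, and $K\sim u_M$ denotes a uniform key. Partial sums of pmfs are written in capitals, as in $P_k=p_1+\cdots+p_k$. We write $r\succ p$ if $r$ is a nonincreasing pmf with $R_k\ge P_k$ for all $k$.

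Let $\rho>0$ and $c_i\triangleq i^\rho$. For a pmf $r$ with nonincreasing rearrangement $r^\downarrow$, put $G_\rho(r)=\sum_ic_ir_i^\downarrow$. Then $G_\rho(X)=G_\rho(p)$, $G_\rho(X|Y)=\E\,G_\rho(p_{X|Y})$ and $G=G_1$. The \emph{level set} of $i$ is $\{j:p_j=p_i\}$, and $\bar c_i$ is the mean of $c_j$ over this set.

Let $\alpha\neq0$ be real and $\|r\|_\alpha=(\sum_ir_i^\alpha)^{1/\alpha}$, which is $0$ if $\alpha<0$ and some $r_i=0$. Define
\begin{align}
H_\alpha(X|Y)&\triangleq\tfrac{|\alpha|}{1-\alpha}\log\E\|p_{X|Y}\|_\alpha,\qquad
H_\alpha(r)\triangleq\tfrac{|\alpha|}{1-\alpha}\log\|r\|_\alpha,\\
I^\rA_\alpha(X;Y)&\triangleq H_\alpha(p)-H_\alpha(X|Y),\\
I^\rS_\alpha(X;Y)&\triangleq\tfrac{|\alpha|}{\alpha-1}\log\E\Bigl(\sum_xp_x^{1-\alpha}\,p_{X|Y}(x|Y)^\alpha\Bigr)^{1/\alpha},
\end{align}
with Shannon's quantities at $\alpha=1$. For $\alpha>0$ these are the usual definitions. For $\alpha<0$ the signs follow~\cite{esposito} and keep both informations nonnegative. For a uniform secret, $I_\alpha^\rA=I_\alpha^\rS$. For $\eps\ge0$, we let $\Psi_p^\rA(\eps)$ and $\Psi_p^\rS(\eps)$ be the suprema of $\Adv_\rho(X;Y)$ over all channels with $I_\alpha^\rA(X;Y)\le\eps$ and $I^\rS_\alpha(X;Y)\le\eps$, respectively.

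To treat all orders together we use
\begin{equation}
f(t)\triangleq\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},\qquad
e_\alpha(s)\triangleq\bigl(1+(\alpha-1)s\bigr)_+^{\frac1{\alpha-1}},\qquad
\eta(\eps)\triangleq\frac{e^{\operatorname{sgn}(\alpha)(\alpha-1)\eps}-1}{\alpha(\alpha-1)}.
\end{equation}
At $\alpha=1$ these are $t\log t-t+1$, $e^s$ and $\eps$. If $\alpha<1$, then $e_\alpha(s)=+\infty$ for $s\ge\frac1{1-\alpha}$. We have $f(1)=f'(1)=0$ and $f''(t)=t^{\alpha-2}$. When finite, $e_\alpha(s)$ is the unique minimizer of $f(t)-st$ over $t\ge0$. The function $\eta$ is increasing, and $\eta(\eps)=\eps/|\alpha|+O(\eps^2)$. With $\Phi(r)\triangleq\sum_if(r_i)$, direct substitution gives
\begin{equation}\label{eq:Phi}
\Phi(r)-\Phi(p)=\|p\|_\alpha^\alpha\;\eta\bigl(H_\alpha(p)-H_\alpha(r)\bigr).
\end{equation}
Let $D_f$ be the $f$-divergence, which is jointly convex and satisfies the data processing inequality. Sibson's identity~\cite{sibson,verdu,esposito} reads
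\begin{equation}\label{eq:sibson}
\eta\bigl(I_\alpha^\rS(X;Y)\bigr)=\min_\nu\sum_xp_xD_f(P_{Y|X=x}\|\nu),
\end{equation}
where $\nu$ ranges over output distributions. Indeed, let $w_x$ be the density of $P_{Y|X=x}$ and $w=(\sum_xp_xw_x^\alpha)^{1/\alpha}$. For $\alpha\ne1$ the sum equals $(\int w^\alpha\nu^{1-\alpha}-1)/(\alpha(\alpha-1))$, which by Jensen's inequality is smallest for $\nu\propto w$. If $w=0$ a.e., which requires $\alpha<0$, both sides are infinite.

\section{Optimal Lower Bound on $G_\rho(X|Y)$ vs. $H_\alpha(X|Y)$ for a Known Prior}

\subsection{$G_\rho(X|Y)$ vs. $H(X|Y)$}

\begin{theorem}\label{th:shannon}
For a secret with prior $p$, the optimal lower bound on $G_\rho(X|Y)$ vs. $H(X|Y)$ is the curve, parametrized by $\gamma\in(0,1]$,
\begin{equation}\label{eq:shannon}
\begin{cases}
G_\rho(X|Y)=\sum_i i^\rho q_i\\
H(X|Y)=-\sum_iq_i\log q_i
\end{cases}
\qquad\text{where}\quad
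q_i=\gamma^{i^\rho}\,\min_{j\le i}\,\max_{k\ge i}\,\frac{p_j+\cdots+p_k}{\gamma^{j^\rho}+\cdots+\gamma^{k^\rho}}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $\alpha=1$ and $\gamma=e^{-\lambda}$ in Theorem~\ref{th:main} below. By~\eqref{eq:theta}, $e^{\theta(j,k)}$ is the ratio in~\eqref{eq:shannon}.
\end{IEEEproof}

As the proof below shows, the ranks split into consecutive blocks. On each block, $q$ keeps the prior mass of the block and has the shape $\gamma^{i^\rho}$ found in~\cite{BR}.

\subsection{$G_\rho(X|Y)$ vs. $H_\alpha(X|Y)$}

For $\lambda\ge0$ and $1\le j\le k\le M$, let $\theta(j,k)$ be the solution $\theta$ of
\begin{equation}\label{eq:theta}
\sum_{i=j}^ke_\alpha(\theta-\lambda c_i)=p_j+\cdots+p_k .
\end{equation}
It exists and is unique: the left side goes continuously from $0$ to $+\infty$, and increases strictly while it is positive and finite.

\begin{theorem}\label{th:main}
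Let $X$ have prior $p$, and let $\rho>0$ and $\alpha\in\mathbb R\setminus\{0\}$. For every $\lambda\ge0$,
\begin{equation}\label{eq:q}
q_i^\lambda\triangleq e_\alpha\Bigl(\min_{j\le i}\max_{k\ge i}\theta(j,k)-\lambda i^\rho\Bigr),\qquad i=1,\ldots,M,
\end{equation}
is a nonincreasing pmf, and for every $Y$,
\begin{equation}\label{eq:main}
H_\alpha(X|Y)\ge H_\alpha(q^\lambda)\quad\Longrightarrow\quad G_\rho(X|Y)\ge G_\rho(q^\lambda).
\end{equation}
Some channel with finitely many outputs attains both equalities. Moreover, $q^\lambda$ is continuous in $\lambda$, equals $p$ at $\lambda=0$, and tends to the Dirac pmf $\delta_1$ as $\lambda\to\infty$. Hence the curve $(H_\alpha(q^\lambda),G_\rho(q^\lambda))$, with its endpoint $(H_\alpha(\delta_1),1)$, is the optimal lower bound over the whole range of $H_\alpha(X|Y)$.
\end{theorem}

We need two lemmas. The first is the majorization argument used for Fano-type inequalities in~\cite{sakai}.

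\begin{lemma}[Rank Distribution]\label{lem:rank}
The \emph{rank distribution} $r=\E\,p_{X|Y}^\downarrow$ satisfies
\begin{equation}\label{eq:rank}
r\succ p,\qquad G_\rho(X|Y)=G_\rho(r),\qquad H_\alpha(X|Y)\le H_\alpha(r).
\end{equation}
Conversely, every $r\succ p$ is the rank distribution of a channel with finitely many outputs for which $H_\alpha(X|Y)=H_\alpha(r)$ for all $\alpha$.
\end{lemma}

\begin{IEEEproof}
The $k$ largest posterior probabilities sum to at least $\mathbb P(X\le k|Y)$, so $R_k\ge P_k$. The equality in~\eqref{eq:rank} holds by linearity. The inequality is Jensen's: $\|\cdot\|_\alpha$ is symmetric, convex for $\alpha>1$ and concave for $\alpha<1$, and $H$ is symmetric and concave.

If $r\succ p$, then $p$ is a convex combination of permutations of $r$, by the theorems of Hardy--Littlewood--Pólya and Birkhoff~\cite{marshall}. Draw $Y$ with the weights of this combination, and then draw $X$ from the corresponding permutation of $r$.
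\end{IEEEproof}

\begin{lemma}[Gibbs Inequality with a Prior]\label{lem:gibbs}
Let $\lambda\ge0$ and $\theta_1\ge\cdots\ge\theta_M$. Suppose that $q_i=e_\alpha(\theta_i-\lambda c_i)$ defines a pmf $q\succ p$, with $Q_k=P_k$ whenever $\theta_k>\theta_{k+1}$. Then for all $r\succ p$,
\begin{equation}\label{eq:gibbs}
\Phi(r)+\lambda G_\rho(r)\ge\Phi(q)+\lambda G_\rho(q),
\end{equation}
with equality iff $r=q$.
\end{lemma}

\begin{IEEEproof}
We have $f(r_i)-f(q_i)\ge(\theta_i-\lambda c_i)(r_i-q_i)$, with equality iff $r_i=q_i$. So the left side of~\eqref{eq:gibbs} exceeds the right side by at least
\[
\sum_i\theta_i(r_i-q_i)=\sum_{k<M}(\theta_k-\theta_{k+1})(R_k-Q_k)=\sum_{k<M}(\theta_k-\theta_{k+1})(R_k-P_k)\ge0,
\]
and by strictly more if $r\ne q$.
\end{IEEEproof}

It remains to construct such a $q$. We use the block construction known for separable convex problems with ascending constraints~\cite{veinott,padakandla}. Versions of it appear in approximate entanglement conversion~\cite{vidal,meroi}, and the min-max formula is modeled on that of isotonic regression~\cite{barlow}.

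\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Start with $s=1$, and let $t$ be the largest maximizer of $k\mapsto\theta(s,k)$ over $k\ge s$. Call $[s,t]$ a block, set $\theta_i=\theta(s,t)$ on it, and restart from $t+1$ until all indices are used. Put $q_i=e_\alpha(\theta_i-\lambda c_i)$.

For $k$ in a block $[s,t]$ we have $\theta(s,t)\ge\theta(s,k)$. Thus $q_s+\cdots+q_k\ge p_s+\cdots+p_k$, with equality at $k=t$. So $q$ is a pmf and $Q_k\ge P_k$, with equality at the end of each block. If the next block $[t+1,t']$ had $\theta(t+1,t')\ge\theta(s,t)$, then~\eqref{eq:theta} would give $\theta(s,t')\ge\theta(s,t)$, against the choice of $t$. Hence $\theta_i$ is nonincreasing, so is $q_i$, and Lemma~\ref{lem:gibbs} applies.

To identify $q$ with~\eqref{eq:q}, let $i$ lie in the block $[s,t]$ and let $j\le i\le k$. Since $\theta_l\ge\theta_i$ for $l\le t$, and $\theta_l\le\theta_i$ for $l\ge s$,
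\[
\sum_{l=j}^te_\alpha(\theta_i-\lambda c_l)\le Q_t-Q_{j-1}\le P_t-P_{j-1},\qquad
\sum_{l=s}^ke_\alpha(\theta_i-\lambda c_l)\ge Q_k-Q_{s-1}\ge P_k-P_{s-1}.
\]
Therefore $\theta(j,t)\ge\theta_i\ge\theta(s,k)$ for all such $j$ and $k$. This gives $\theta_i=\min_{j\le i}\max_{k\ge i}\theta(j,k)$, so $q=q^\lambda$.

Suppose now that $H_\alpha(X|Y)\ge H_\alpha(q)$, and let $r$ be the rank distribution. By~\eqref{eq:rank} and~\eqref{eq:Phi}, $\Phi(r)\le\Phi(q)$. Lemma~\ref{lem:gibbs} then yields $G_\rho(r)\ge G_\rho(q)$ if $\lambda>0$, and $r=q$ if $\lambda=0$. This proves~\eqref{eq:main}. The converse part of Lemma~\ref{lem:rank} provides the equality case.

Finally, $q^\lambda$ is the unique minimizer of the lower semicontinuous function $\Phi+\lambda G_\rho$ on the compact set $\{r\succ p\}$. If $\lambda_n\to\lambda$, every limit point of $q^{\lambda_n}$ is a minimizer for $\lambda$, which proves continuity. For $\lambda=0$, Lemma~\ref{lem:gibbs} applies with $\theta_i=f'(p_i)$, so $q^0=p$. For $0<\tau<1$, the pmf $r=(1-\tau)\delta_1+\tau p$ satisfies $r\succ p$ and $\Phi(r)<\infty$. As $\Phi\ge0$, we get $G_\rho(q^\lambda)\le G_\rho(r)+\Phi(r)/\lambda$. Letting $\lambda\to\infty$ and then $\tau\to0$ shows that $G_\rho(q^\lambda)\to1$, that is, $q^\lambda\to\delta_1$. The endpoint is attained by $Y=X$.
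\end{IEEEproof}

\begin{remark}
For $p=u_M$, a constant $\theta_i$ meets the conditions of Lemma~\ref{lem:gibbs}. This recovers~\cite[Thms.~1--3]{BR} and extends them to $\alpha<0$. For a general prior, let $\alpha>0$ and $0<h\le H_\alpha(p)$, and let $w$ be the extremal pmf of~\cite{BR} with $H_\alpha(w)=h$. By Lemma~\ref{lem:rank} and the equality case of Lemma~\ref{lem:gibbs}, the two bounds agree at $h$ if $w\succ p$, and Theorem~\ref{th:main} is \emph{strictly better} otherwise. At zero leakage, $w\succ p$ forces $w=p$. The improvement there is thus strict for every prior outside the one-parameter family of~\cite{BR}.
\end{remark}

For small leakages, the behavior depends on whether the prior has ties. In all asymptotic statements as $\eps\to0$, the prior and the orders are fixed.

\begin{corollary}\label{cor:A}
(a) If $p_1>\cdots>p_M$, let $\lambda_\rA\triangleq\min_{i<M}\frac{f'(p_i)-f'(p_{i+1})}{c_{i+1}-c_i}$. Then
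\begin{equation}\label{eq:linA}
\Psi^\rA_p(\eps)\le\frac{\|p\|_\alpha^\alpha}{\lambda_\rA}\,\eta(\eps)\quad\text{for all }\eps,
\qquad
\Psi^\rA_p(\eps)\sim\frac{\|p\|_\alpha^\alpha}{|\alpha|\lambda_\rA}\,\eps\quad\text{as }\eps\to0.
\end{equation}
In particular, for such a prior the following holds for all $Y$, with the best possible constant:
\begin{equation}\label{eq:linI}
\Adv_\rho(X;Y)\le I(X;Y)\,\max_{i<M}\frac{(i+1)^\rho-i^\rho}{\log(p_i/p_{i+1})}.
\end{equation}
(b) If two prior probabilities are equal, then as $\eps\to0$,
\begin{equation}\label{eq:sqrtA}
\Psi_p^\rA(\eps)=\sqrt{2V_\rA\,\eps/|\alpha|}+O(\eps),\qquad V_\rA\triangleq\|p\|_\alpha^\alpha\sum_ip_i^{2-\alpha}(c_i-\bar c_i)^2>0.
\end{equation}
\end{corollary}

\begin{IEEEproof}
(a) The sequence $\theta_i=f'(p_i)+\lambda_\rA c_i$ is nonincreasing, so Lemma~\ref{lem:gibbs} applies with $q=p$ and $\lambda=\lambda_\rA$. With~\eqref{eq:Phi} and~\eqref{eq:rank}, this gives the upper bound. For the converse, let $i$ attain the minimum, and obtain $r\succ p$ from $p$ by moving a small mass $\tau$ from $i+1$ to $i$. Then $G_\rho(p)-G_\rho(r)=\tau(c_{i+1}-c_i)$ and $\Phi(r)-\Phi(p)=\lambda_\rA\tau(c_{i+1}-c_i)+O(\tau^2)$. Lemma~\ref{lem:rank} and~\eqref{eq:Phi} give the matching lower bound.

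(b) Set $\theta_i=\theta(j,k)$ on each level set $[j,k]$, and $q_i=e_\alpha(\theta_i-\lambda c_i)$. By the implicit function theorem, $\theta_i=f'(p_i)+\lambda\bar c_i+O(\lambda^2)$, so $\theta_i$ is nonincreasing for small $\lambda$. On each level set, $q$ is nonincreasing and has the same total mass as the constant $p$. Hence $q\succ p$, with $Q_k=P_k$ at the end of each level set, and $q=q^\lambda$ by Lemma~\ref{lem:gibbs}. Moreover,
\[
q_i=p_i-\lambda p_i^{2-\alpha}(c_i-\bar c_i)+O(\lambda^2),\qquad \sum_if'(p_i)(q_i-p_i)=0.
\]
With $v=V_\rA/\|p\|_\alpha^\alpha$, it follows that $G_\rho(p)-G_\rho(q)=\lambda v+O(\lambda^2)$ and $\Phi(q)-\Phi(p)=\lambda^2v/2+O(\lambda^3)$. Apply Theorem~\ref{th:main} and eliminate $\lambda$ by means of~\eqref{eq:Phi}.
\end{IEEEproof}

\begin{example}[Zipf Prior]\label{ex:zipf}
Let $\alpha=\rho=1$ and $p_i=1/(ih_M)$, where $h_M=\sum_{i\le M}1/i$. Since $\log\frac M{M-1}>\frac1M$, inequality~\eqref{eq:linI} gives
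\[
G(X|Y)\ge M\bigl(1/h_M-I(X;Y)\bigr).
\]
On the other hand, $H(X)=\frac12\log M+\log\log M+O(1)$. The bound of~\cite{BR} increases with the entropy and must hold for a secret that is uniform on $\lceil e^{H(X)}\rceil$ values, so here it is $O(\sqrt M\log M)$. Whenever $I(X;Y)\le1/(2h_M)$, we gain a factor of order at least $\sqrt M/\log^2M$.
\end{example}

\begin{example}[Centered Binomial Prior]
A centered binomial coefficient in $\{-2,\ldots,2\}$, as used in ML-KEM, has $p=(6,4,4,1,1)/16$. Let $\alpha=\rho=1$. When $\gamma(1+\gamma)\ge4/3$, Lemma~\ref{lem:gibbs} applies with the three level sets as blocks. With $\beta=\gamma/(1+\gamma)$ and the binary entropy $h_2$, this part of the optimal curve is
\[
\Adv_1=\tfrac58\bigl(\tfrac12-\beta\bigr),\qquad I=\tfrac58\bigl(\log2-h_2(\beta)\bigr).
\]
Thus $\Psi_p^\rA(\eps)\sim\sqrt{5\eps}/4$, against $2\sqrt\eps$ for a uniform secret with five values.
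\end{example}

\section{Optimal Upper Bound on $\Adv_\rho(X;Y)$ vs. $I_\alpha^\rS(X;Y)$}

\subsection{Known Prior}

Sibson's information is not a symmetric function of the posterior, so the rank distribution no longer suffices. It is enough, however, to keep one rank distribution for each value of the secret.

\begin{theorem}\label{th:sibson}
For every prior $p$, $\rho>0$, $\alpha\in\mathbb R\setminus\{0\}$ and $\eps\ge0$,
\begin{equation}\label{eq:program}
\Psi_p^\rS(\eps)=\max\Bigl\{\sum_{x,i}p_xW_{xi}(c_x-c_i)\ :\ \sum_xp_xD_f(W_x\|B_x)\le\eta(\eps)\Bigr\}.
\end{equation}
Here $W$ ranges over row-stochastic and $B$ over doubly stochastic $M\times M$ matrices, with rows $W_x$ and $B_x$. This is a convex program in $2M^2$ variables.
\end{theorem}

\begin{IEEEproof}
The feasible set is convex and compact, and contains $W=B=\mathrm{Id}$. Given a channel with $I_\alpha^\rS\le\eps$, let $\sigma_y(x)$ be the rank of $x$ under $p_{X|Y=y}$, with ties broken by index, and let $\nu$ attain~\eqref{eq:sibson}. Let $W_x$ and $B_x$ be the laws of $\sigma_Y(x)$ under $P_{Y|X=x}$ and $\nu$, respectively. Then $B$ is doubly stochastic and the objective equals $\Adv_\rho(X;Y)$. The constraint holds by data processing.

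Conversely, let $(W,B)$ be feasible. By Birkhoff's theorem there is a law $\nu$ on permutations with $\nu\{\sigma:\sigma(x)=i\}=B_{xi}$. Given $X=x$, draw $i\sim W_x$. Then output a permutation $Y$ drawn from $\nu$ conditioned on $\sigma(x)=i$; if $B_{xi}=0$, output any fixed permutation with $\sigma(x)=i$. For each $x$, this last step maps $W_x$ to $P_{Y|X=x}$ and $B_x$ to $\nu$. Data processing and~\eqref{eq:sibson} give $I_\alpha^\rS\le\eps$. An adversary who uses $Y$ as a ranking has guessing moment $\sum_{x,i}p_xW_{xi}c_i$, so $\Adv_\rho(X;Y)$ is at least the objective.
\end{IEEEproof}

We do not have a closed form for~\eqref{eq:program} in general, but we can find its exact first order. For $\alpha=1$ this is Corollary~\ref{cor:A}, so let $\alpha\neq1$. The convex conjugate of $f$ is
\[
\varphi(s)\triangleq\sup_{t>0}\bigl(st-f(t)\bigr)=\int_0^se_\alpha(z)\,dz,
\]
which equals $(e_\alpha(s)^\alpha-1)/\alpha$ when $e_\alpha(s)$ is finite. For a permutation $\sigma$, put
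\[
\Gamma_\sigma(\lambda)\triangleq\sum_xp_x\,\varphi\bigl(\lambda(c_x-c_{\sigma(x)})\bigr).
\]
For $j<k$ and $\alpha>1$, let $\sigma_{jk}$ be the cycle that sends $j$ to $k$ and each of $j+1,\ldots,k$ to its predecessor. For $\alpha<1$, let $\sigma_{jk}$ be the inverse of that cycle. Of the $M!$ rankings, only these $\binom M2$ turn out to matter in the absence of ties.

\begin{corollary}\label{cor:S}
Let $\alpha\notin\{0,1\}$.

(a) If $p_1>\cdots>p_M$, then $\lambda_\rS\triangleq\sup\{\lambda\ge0:\Gamma_{\sigma_{jk}}(\lambda)\le0\text{ for all }j<k\}$ is positive and finite, and
\begin{equation}\label{eq:linS}
\Psi_p^\rS(\eps)\le\frac{\eta(\eps)}{\lambda_\rS}\quad\text{for all }\eps,\qquad
\Psi_p^\rS(\eps)\sim\frac{\eps}{|\alpha|\lambda_\rS}\quad\text{as }\eps\to0.
\end{equation}

(b) If two prior probabilities are equal, then as $\eps\to0$,
\begin{equation}
\Psi_p^\rS(\eps)=\sqrt{2V_\rS\,\eps/|\alpha|}+O(\eps),\qquad V_\rS\triangleq\sum_ip_i(c_i-\bar c_i)^2>0.
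\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $\lambda>0$, and let $(a_x)$ be any vector with $\sum_xp_xa_x=G_\rho(p)$. The objective of~\eqref{eq:program} is unchanged if $c_x$ is replaced by $a_x$. Apply the Fenchel--Young inequality to each entry of $(W,B)$, and write $B$ as a mixture of permutation matrices. This gives
\begin{equation}\label{eq:dual}
\lambda\Psi_p^\rS(\eps)\le\eta(\eps)+\max_\sigma\sum_xp_x\,\varphi\bigl(\lambda(a_x-c_{\sigma(x)})\bigr).
\end{equation}

(a) For $\sigma\neq\mathrm{id}$, the function $\Gamma_\sigma$ is convex and vanishes at $0$. Its derivative there is $\sum_xp_x(c_x-c_{\sigma(x)})$, which is negative by the rearrangement inequality. It tends to $+\infty$ with $\lambda$, since $\varphi(s)\ge s$ and $\varphi(s)/s\to\infty$ as $s\to\infty$. Hence $0<\lambda_\rS<\infty$.

Fix $0<\lambda<\lambda_\rS$, so that every $\Gamma_{\sigma_{jk}}(\lambda)\le0$. We show that $\Gamma_\sigma(\lambda)\le0$ for \emph{all} $\sigma$ by constructing a dual potential, as for an assignment problem. For $t\in[c_1,c_M]$ let
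\[
g_x(t)=p_x\,e_\alpha\bigl(\lambda(c_x-t)\bigr)=L_x(t)_+^{1/(\alpha-1)},\qquad L_x(t)=p_x^{\alpha-1}\bigl(1+(\alpha-1)\lambda(c_x-t)\bigr).
\]
These functions are finite and continuous. For $\alpha<1$ this holds because $\Gamma_{\sigma_{1M}}$ is finite at some point beyond $\lambda$, which forces $\lambda(c_M-c_1)<\frac1{1-\alpha}$. With oriented integrals,
\[
\Gamma_\sigma(\lambda)=\lambda\sum_x\int_{c_{\sigma(x)}}^{c_x}g_x(t)\,dt.
\]
The condition $\Gamma_{\sigma_{k,k+1}}(\lambda)\le0$ gives a point of $[c_k,c_{k+1}]$ at which $g_k\ge g_{k+1}>0$. At that point, $L_k-L_{k+1}$ is nonnegative if $\alpha>1$ and nonpositive if $\alpha<1$. In both cases $L_k-L_{k+1}$ is a decreasing affine function. Therefore
\begin{equation}\label{eq:cross}
g_k\ge g_{k+1}\quad\text{on }[c_1,c_k]\text{ if }\alpha>1,\qquad\text{and on }[c_{k+1},c_M]\text{ if }\alpha<1.
\end{equation}
On each interval $(c_k,c_{k+1})$, define $g=g_{k+1}$ if $\alpha>1$ and $g=g_k$ if $\alpha<1$. We claim that
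\begin{equation}\label{eq:potential}
\int_{c_j}^{c_x}g_x\le\int_{c_j}^{c_x}g\qquad\text{for all }x,j.
\end{equation}
If $\alpha>1$, iterating~\eqref{eq:cross} gives $g_x\le g$ to the left of $c_x$, which settles $j<x$. For $j>x$, \eqref{eq:potential} is exactly the condition $\Gamma_{\sigma_{xj}}(\lambda)\le0$. If $\alpha<1$, iterating~\eqref{eq:cross} gives $g_x\ge g$ to the right of $c_x$, which settles $j>x$. For $j<x$, \eqref{eq:potential} is exactly $\Gamma_{\sigma_{jx}}(\lambda)\le0$.

Sum~\eqref{eq:potential} over $x$ with $j=\sigma(x)$. The right sides add up to zero because $\sigma$ is a permutation, so $\Gamma_\sigma(\lambda)\le0$. Taking $a_x=c_x$ in~\eqref{eq:dual} and letting $\lambda\uparrow\lambda_\rS$ proves the upper bound.

Now fix $\lambda>\lambda_\rS$, and choose $\sigma$ with $\Gamma_\sigma(\lambda)>0$. By the definition of $\varphi$, there are numbers $t_x>0$ such that
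\[
b\triangleq\sum_xp_xt_x(c_x-c_{\sigma(x)})\quad\text{and}\quad d\triangleq\sum_xp_xf(t_x)\quad\text{satisfy}\quad\lambda b>d\ge0.
\]
For small $\tau$, consider the binary channel $\mathbb P(Y=1|X=x)=\tau t_x$. Choosing $\nu(1)=\tau$ in~\eqref{eq:sibson} gives $\eta(I_\alpha^\rS)\le\tau d+O(\tau^2)$. Ranking by $\sigma$ when $Y=1$, and by the prior otherwise, gives $\Adv_\rho\ge\tau b$. With $\tau=\eta(\eps)/(\lambda b)$, we get $\Psi_p^\rS(\eps)\ge\eta(\eps)/\lambda$ for all small $\eps$. As $\lambda>\lambda_\rS$ was arbitrary, \eqref{eq:linS} follows.

(b) Take $a_x=\bar c_x$ in~\eqref{eq:dual}, and use $\varphi(s)=s+s^2/2+O(s^3)$. If $\sigma$ preserves all level sets, the sum equals $\lambda^2V_\rS/2+O(\lambda^3)$. For any other $\sigma$, its first-order term in $\lambda$ is strictly negative. The choice $\lambda=\sqrt{2\eta(\eps)/V_\rS}$ thus gives the upper bound.

For the lower bound, let $B_x$ be uniform on the level set of $x$, and let $W_{xi}=B_{xi}(1+\lambda(\bar c_i-c_i))$ with $\lambda$ small. In~\eqref{eq:program}, the objective is $\lambda V_\rS$ and the divergence is $\lambda^2V_\rS/2+O(\lambda^3)$. Eliminating $\lambda$ completes the proof.
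\end{IEEEproof}

\subsection{Unknown Prior}

For a nonuniform secret, the curve of~\cite{BR} relates $G_\rho(u_M)-G_\rho(X|Y)$ to $\log M-H_\alpha(X|Y)$. Neither quantity vanishes with the leakage. We now show that the same curve also bounds $\Adv_\rho$ in terms of $I_\alpha^\rS$, which both do.

\begin{theorem}\label{th:worst}
For every $M$-ary secret $X$ and every $Y$, there is a single channel $K\to Y'$ with uniform $M$-ary input such that
\begin{equation}
I^\rS_\alpha(K;Y')\le I_\alpha^\rS(X;Y)\quad\text{and}\quad\Adv_\rho(K;Y')\ge\Adv_\rho(X;Y)
\end{equation}
for all real $\alpha\ne0$ and all $\rho>0$. Consequently $\max_p\Psi_p^\rS(\eps)=\Psi_{u_M}^\rA(\eps)$, which is given by Theorem~\ref{th:main} with $p=u_M$.
\end{theorem}

\begin{IEEEproof}
For a nonincreasing pmf $r$ on $\{1,\ldots,m\}$, put $a_m(r)=G_\rho(u_m)-G_\rho(r)$, an affine function of $r$. Write $p=\sum_m\pi_mu_m$, where $\pi_m=m(p_m-p_{m+1})$ and $p_{M+1}=0$; terms with $\pi_m=0$ are omitted. Feed $X_m\sim u_m$ into the given channel. Let $Y_m$ be the output, and let $r^m$ be the rank distribution on $\{1,\ldots,m\}$.

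We have $G_\rho(X)=\sum_m\pi_mG_\rho(u_m)$. Also $G_\rho(X|Y)\ge\sum_m\pi_mG_\rho(X_m|Y_m)$, since disclosing $m$ can only help the adversary. Hence
\begin{equation}\label{eq:mixA}
\Adv_\rho(X;Y)\le\sum_m\pi_m\,a_m(r^m).
\end{equation}
The right side of~\eqref{eq:sibson} is a minimum of linear functions of $p$. Since $X_m$ is uniform, Lemma~\ref{lem:rank} gives $I_\alpha^\rS(X_m;Y_m)\ge H_\alpha(u_m)-H_\alpha(r^m)$, where entropies are taken on $\{1,\ldots,m\}$. Applying $\eta$ to this difference gives $D_f(r^m\|u_m)$. Hence
\begin{equation}\label{eq:mixI}
\eta\bigl(I_\alpha^\rS(X;Y)\bigr)\ge\sum_m\pi_m\,\eta\bigl(I_\alpha^\rS(X_m;Y_m)\bigr)\ge\sum_m\pi_mD_f(r^m\|u_m).
\end{equation}

Next, we enlarge each alphabet by inserting a dummy candidate at a random position of the ranking. This is the kernel $N_m$ from $\{1,\ldots,m\}$ to $\{1,\ldots,m+1\}$ that moves $i$ to $i+1$ with probability $i/(m+1)$ and otherwise leaves it in place. For $k\le m$, the pmf $u_kN_m$ has mass $\frac m{k(m+1)}$ on each of $1,\ldots,k$ and mass $\frac1{m+1}$ on $k+1$. It is therefore nonincreasing, and $u_mN_m=u_{m+1}$. With $d_k=c_{k+1}-G_\rho(u_k)$, we have $G_\rho(u_kN_m)=G_\rho(u_k)+d_k/(m+1)$. Using this for both $k$ and $m$,
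\[
a_{m+1}(u_kN_m)-a_m(u_k)=\frac{d_m-d_k}{m+1}.
\]
This is nonnegative, because $d_k=\frac1k\sum_{j=1}^kj(c_{j+1}-c_j)$ is the running average of the increasing sequence
\[
j(c_{j+1}-c_j)=\rho\int_0^1\frac j{j+s}\,(j+s)^\rho\,ds.
\]
Every nonincreasing pmf $r$ on $\{1,\ldots,m\}$ is a mixture of the $u_k$ with $k\le m$. So $rN_m$ is nonincreasing and $a_{m+1}(rN_m)\ge a_m(r)$. By data processing, $D_f(rN_m\|u_{m+1})\le D_f(r\|u_m)$.

Finally, set $r^*=\sum_m\pi_m\,r^mN_m\cdots N_{M-1}$. This nonincreasing pmf depends on neither $\alpha$ nor $\rho$. By~\eqref{eq:mixA}, \eqref{eq:mixI} and convexity,
\[
a_M(r^*)\ge\Adv_\rho(X;Y),\qquad D_f(r^*\|u_M)\le\eta\bigl(I_\alpha^\rS(X;Y)\bigr).
\]
Since $r^*\succ u_M$, Lemma~\ref{lem:rank} provides a channel $K\to Y'$ with $\Adv_\rho(K;Y')=a_M(r^*)$ and $\eta(I_\alpha^\rS(K;Y'))=D_f(r^*\|u_M)$.
\end{IEEEproof}

\begin{remark}
The analog of Theorem~\ref{th:worst} for Arimoto's information is false in general. For $\alpha=2$, $\rho=1$ and $p=(0.85,0.05,0.05,0.05)$, equation~\eqref{eq:sqrtA} gives $V_\rA=1.46$, whereas $V_\rA=1.25$ for $u_4$.
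\end{remark}

For $\alpha=\rho=1$, the first-order expression of~\cite[Cor.~1]{BR} now bounds the advantage for all priors and at all leakages.

\begin{corollary}\label{cor:global}
For every $M$-ary secret $X$ and every $Y$,
\begin{equation}\label{eq:global}
G(X)-G(X|Y)\le\sqrt{\tfrac{M^2-1}6\,I(X;Y)},
\end{equation}
and the constant is optimal for each $M$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{th:worst} we may take $X$ uniform. The rest is the usual sub-Gaussian argument (see, e.g.,~\cite{xu}). Apply the classical Gibbs inequality to the rank distribution with $q_i\propto e^{-\lambda i}$, as in~\cite{BR}. For $\lambda>0$,
\[
\lambda\Adv_1(X;Y)\le I(X;Y)+\log\frac{\sinh(M\lambda/2)}{M\sinh(\lambda/2)}\le I(X;Y)+\frac{(M^2-1)\lambda^2}{24}.
\]
The second step integrates $\coth z-1/z\le z/3$ from $\lambda/2$ to $M\lambda/2$. Optimizing over $\lambda$ gives~\eqref{eq:global}. Sharpness follows from~\eqref{eq:sqrtA} with $p=u_M$.
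\end{IEEEproof}

\subsection{Evaluation in the Hamming Weight Leakage Model}

Let $Y=w_H(X)+Z$, where $w_H(X)$ is the Hamming weight of a binary encoding of $X$ and $Z$ is independent Gaussian noise. With $\mathrm{SNR}=\operatorname{Var}(w_H(X))/\operatorname{Var}(Z)$, we have $I(X;Y)\le\frac12\log(1+\mathrm{SNR})\le\mathrm{SNR}/2$. By~\eqref{eq:global}, every prior satisfies
\[
\Adv_1(X;Y)\le\sqrt{(M^2-1)\,\mathrm{SNR}/12}.
\]
If the prior probabilities are pairwise distinct, then~\eqref{eq:linI} gives a bound that is linear in the SNR. For the Zipf prior it reads $\Adv_1(X;Y)\le M\,\mathrm{SNR}/2$.

\section{Conclusion}

For every prior on a finite set, every $\rho>0$ and every real $\alpha\neq0$, we have characterized the largest guessing advantage compatible with a given Arimoto or Sibson $\alpha$-information. For a fixed prior, the square-root behavior at small leakages comes from ties in the prior, and without ties the behavior is linear. For Sibson's information, and for mutual information in particular, the optimal bound for a uniform key is valid under every prior.

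We leave open a parametric solution of~\eqref{eq:program} for nonuniform priors and $\alpha\ne1$. The remaining question of~\cite{BR}, on sharper bounds for additive noise channels, is not addressed here.

\begin{thebibliography}{99}

\bibitem{massey} J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE ISIT}, 1994, p.~204.

\bibitem{arikan} E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~99--105, 1996.

\bibitem{osia} S.~A. Osia, B.~Rassouli, H.~Haddadi, H.~R. Rabiee, and D.~Gündüz, ``Privacy against brute-force inference attacks,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{arimoto} S.~Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in \emph{Topics in Information Theory}, Colloq. Math. Soc. János Bolyai, vol.~16, 1977, pp.~41--52.

\bibitem{sibson} R.~Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~14, pp.~149--160, 1969.

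\bibitem{verdu} S.~Verdú, ``$\alpha$-mutual information,'' in \emph{Proc. Information Theory and Applications Workshop}, 2015.

\bibitem{sasonverdu} I.~Sason and S.~Verdú, ``Improved bounds on lossless source coding and guessing moments via Rényi measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~6, pp.~4323--4346, 2018.

\bibitem{rioul} O.~Rioul, ``Variations on a theme by Massey,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~5, pp.~2813--2828, 2022.

\bibitem{BR} J.~Béguinot and O.~Rioul, ``What can information guess? Guessing advantage vs. Rényi entropy for small leakages,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2401.17057.

\bibitem{rank} J.~Béguinot, O.~Rioul, L.~Masure, F.-X. Standaert, W.~Cheng, and S.~Guilley, ``Scalable information theoretic evaluation of the rank statistics in side-channel attacks,'' IACR Cryptology ePrint Archive, July 2025.

\bibitem{erokhin} V.~Erokhin, ``$\varepsilon$-entropy of a discrete random variable,'' \emph{Theory Probab. Appl.}, vol.~3, pp.~97--100, 1958.

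\bibitem{hoverdu} S.-W. Ho and S.~Verdú, ``On the interplay between conditional entropy and error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, pp.~5930--5942, 2010.

\bibitem{sakai} Y.~Sakai, ``Generalizations of Fano's inequality for conditional information measures via majorization theory,'' \emph{Entropy}, vol.~22, no.~3, art.~288, 2020.

\bibitem{esposito} A.~R. Esposito, A.~Vandenbroucque, and M.~Gastpar, ``On Sibson's $\alpha$-mutual information,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~2904--2909.

\bibitem{marshall} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

\bibitem{veinott} A.~F. Veinott, Jr., ``Least $d$-majorized network flows with inventory and statistical applications,'' \emph{Management Science}, vol.~17, no.~9, pp.~547--567, 1971.

\bibitem{padakandla} A.~Padakandla and R.~Sundaresan, ``Separable convex optimization problems with linear ascending constraints,'' \emph{SIAM J. Optim.}, vol.~20, no.~3, 2009, arXiv:0707.2265.

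\bibitem{vidal} G.~Vidal, D.~Jonathan, and M.~A. Nielsen, ``Approximate transformations and robust manipulation of bipartite pure-state entanglement,'' \emph{Phys. Rev. A}, vol.~62, 012304, 2000.

\bibitem{meroi} F.~Meroi, C.~Massri, M.~Losada, G.~Bellomo, and G.~M. Bosyk, ``Optimal approximate quantum conversion from a taut-string principle in majorization-based resource theories,'' arXiv:2610.28015, 2026.

\bibitem{barlow} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk, \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{xu} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Advances in Neural Information Processing Systems}, vol.~30, 2017.

\end{thebibliography}

\end{document}
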